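# A Sharp NP-Hardness Threshold for the Structural Error in ℓ₁ W-Regularized Deep Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep hashing models push network outputs toward $\pm1$ with W-shaped penalties. The DualHash method of Li, Wang and Cui replaces the penalty by its convex envelope. Its KKT points are near-stationary for the original objective up to a *structural error* $2\sqrt{2LE}$, where $L$ is a smoothness constant and $E$ bounds the penalty at the KKT point. For the $\ell_1$ W-regularizer and the limiting subdifferential, we determine exactly how far this guarantee can be improved in terms of $E$ and $L$.

Let $\omega=\inf_{0<r\le\delta}(E/r+Lr/2)$. Every such KKT point lies within distance $\delta$ of an $\omega$-stationary point. For fixed parameters with $\varepsilon<\omega$, it is strongly NP-hard to find any point within distance $\delta$ of an $\varepsilon$-stationary point, even if the hash map is affine and the KKT point is supplied. Thus the structural error can be halved and, unless P = NP, no polynomial-time algorithm reduces it further at any fixed radius. For an affine hash map and a strongly convex quadratic loss, the threshold is $\delta\varepsilon=E$.

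**Keywords:** deep hashing, W-type regularizer, near-stationarity, convex envelope, NP-hardness.

**MSC codes:** 90C26, 90C60, 68Q17, 49J52

## 1. Introduction

Hashing represents each image by a short string of signs, so that a large collection can be stored and searched cheaply. Deep hashing learns these strings with a network. Since the sign function supplies no useful gradient, the network is trained with real outputs and a W-shaped penalty that vanishes at $\pm1$. Stacking all $N$ outputs (samples times bits) in a vector $\mathcal D(x)$ gives the problem

$$\min_x\ J_0(x):=f(x)+h(\mathcal D(x)).\tag{P0}$$

Our main concern is the *$\ell_1$ W-regularizer*

$$h(z)=\lambda\sum_{j=1}^N w(z_j),\qquad w(t):=\bigl||t|-1\bigr|,$$

for which $h(\mathcal D(x))$ is $\lambda$ times the quantization error.

The function $w$ has convex kinks at $\pm1$ and a concave kink at $0$. Hence $J_0$ need not be weakly convex, and the guarantees for that class [4] do not apply. Li, Wang and Cui [1] pass to a min–max problem that replaces $h$ by its convex envelope $h^{**}$. Their DualHash algorithms find $\varepsilon$-KKT points of it with $O(\varepsilon^{-4})$ or $O(\varepsilon^{-3})$ stochastic gradients. They also prove [1, Theorem 3.1] that if $x$ comes from an exact KKT point and $h(\mathcal D(x))\le E$, then some $\hat x$ satisfies

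$$\|\hat x-x\|\le\sqrt{2E/L},\qquad \operatorname{dist}(0,\partial J_0(\hat x))\le2\sqrt{2LE}.\tag{1.1}$$

The last quantity is their *structural error*. Further iterations reduce the KKT residual, but they need not reduce this error.

### 1.1 Contributions

The structural error could come from the analysis, from the decision to convexify, or from Problem (P0) itself. We begin with the analysis.

> **(RQ1)** *What is the best near-stationarity guarantee, in terms of $E$ and $L$, that a KKT point carries?*

Theorem 3.1 shows that at radius $\delta$ the stationarity error is at most

$$\omega(\delta;E,L):=\inf_{0<r\le\delta}\Bigl(\frac Er+\frac{Lr}2\Bigr)=\begin{cases}E/\delta+L\delta/2,&L\delta^2\le2E,\\ \sqrt{2LE},&L\delta^2>2E.\end{cases}\tag{1.2}$$

This halves the error in (1.1), and its proof is short. The main question concerns all other algorithms.

> **(RQ2)** *Can a polynomial-time algorithm, free to abandon the convex envelope and to return any point, improve on (1.2)?*

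For the $\ell_1$ W-regularizer it cannot, unless P = NP. Theorem 5.1 shows that every fixed pair $(\delta,\varepsilon)$ below the curve (1.2) is strongly NP-hard to attain, even when $\mathcal D$ is affine and an exact KKT point is given. For $L>0$, the hardness persists with a saturated hash map that meets the boundedness assumptions of [1] (Proposition 5.1). The choice of regularizer matters: for the squared and log-cosh penalties listed in [1], the structural error can be avoided (Remark 3.1).

**Table 1.1.** Near-stationarity for the $\ell_1$ W-regularizer, given a KKT point with penalty at most $E$.

| Setting | Guarantee in [1] | Theorem 3.1 | Strongly NP-hard |
|---|---|---|---|
| Smoothness $L>0$, radius $\delta\ge\sqrt{2E/L}$ | $\varepsilon=2\sqrt{2LE}$ | $\varepsilon=\sqrt{2LE}$ | $\varepsilon<\sqrt{2LE}$ |
| Smoothness $L>0$, radius $\delta<\sqrt{2E/L}$ | $\varepsilon=4E/\delta$ | $\varepsilon=E/\delta+L\delta/2$ | $\varepsilon<E/\delta+L\delta/2$ |
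| Convex quadratic $f$, affine $\mathcal D$ | $\delta\varepsilon=4E$ at best | $\delta\varepsilon=E$ | $\delta\varepsilon<E$ |

The difficulty is to waste almost none of the budget $E$. A direct reduction from satisfiability places $n$ outputs at the concave kink, where their signs guess an assignment. Each costs one unit of penalty. The available descent is only about one unit, because a single wrong bit must cancel it. Such a reduction reaches only $\delta\varepsilon=O(E/n)$.

We instead build a long chain in which the non-binary outputs form a narrow front. For a satisfying assignment the front moves at constant penalty, so its cost is paid once and reused at every stage. We show that the chain has no other approximately stationary points. A list-decodable code then recovers the assignment from any point slightly closer to the end of the chain than the start is.

### 1.2 Related Work

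**Near-Stationarity in Nonsmooth Optimization.** Near-stationary points of weakly convex functions can be found efficiently [4]. For general Lipschitz functions, Kornowski and Shamir [10] proved an exponential lower bound for local oracles; see also [9, 15]. These bounds hide the function from the algorithm, so they do not apply to an explicit instance of (P0). The weaker Goldstein notion has polynomial randomized oracle complexity [19]; see [8] for a recent lower bound. Theorem 3.1 combines the smooth minorant of [1] with the penalization behind Ekeland's principle [6], which was applied to model functions in [5].

**Hardness for Explicit Functions.** Tian and So [16] and Ye [18] show that *testing* stationarity of piecewise affine functions is hard. Ahmadi and Hall [2] prove hardness of finding approximate and near critical points of smooth functions. The closest work is that of Ahmadi and Zhang [3], who show that getting near a local minimizer of a quadratic program is NP-hard. We borrow their idea of using homogeneity to exclude local solutions near the apex of a cone. These results do not relate the tolerances to the error of a convex relaxation, and we know of no earlier lower bound on the structural error.

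**Codes and Moving Fronts.** Encoding NP witnesses so that a weak approximation reveals them is an idea of Kumar and Sivakumar [12]. We use it with the decoder of Guruswami and Sudan [7]. Fronts that move along a lattice at constant energy are familiar from lattice field models [14].

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $t_+=\max\{t,0\}$. The one-sided directional derivative of $g$ is $g'(x;d)$. A search problem is *strongly NP-hard* if a polynomial-time algorithm for its instances with polynomially bounded numerators and denominators would imply P = NP.

## 2. Problem Formulation and Preliminaries

### 2.1 Preliminaries

As in [1], $\partial$ is the limiting subdifferential [13, Definition 8.3]. For a continuous function, its elements at $x$ are the limits of regular (Fréchet) subgradients at points tending to $x$.

**Definition 2.1 (Near-stationarity).** A point $\hat x$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial J_0(\hat x))\le\varepsilon$. A point is *$(\delta,\varepsilon)$-near-stationary* if it is within distance $\delta$ of an $\varepsilon$-stationary point.

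We need one result from coding theory.

**Proposition 2.1 (Guruswami–Sudan [7]).** *Let $Z\subseteq\mathbb F_q^2$, and let $n_0,t$ be positive integers with $t>\sqrt{n_0|Z|}$. All polynomials of degree at most $n_0$ whose graphs contain at least $t$ points of $Z$ can be listed in time polynomial in $q$.*

### 2.2 The $\ell_1$ W-Regularizer: Properties

The conjugate of the $\ell_1$ W-regularizer is $h^*(\Lambda)=\|\Lambda\|_1$ on $[-\lambda,\lambda]^N$, and $+\infty$ elsewhere. In coordinate $j$, its subdifferential is $[-1,1]$ if $\Lambda_j=0$ and $[1,\infty)$ if $\Lambda_j=\lambda$.

Since $w(t)=|t+1|-|t|+|t-1|-1$, two shifted copies of $w$ add up to a convex function:

$$w(t)+w(t-1)=|t+1|+|t-2|-2.\tag{2.1}$$

This identity lets the regularizer enforce linear inequalities.

### 2.3 Basic Assumptions and KKT Conditions

**Assumption 2.1.** The gradient $\nabla f$ is $L_f$-Lipschitz. The Jacobian $\nabla\mathcal D$ is $L_{\nabla\mathcal D}$-Lipschitz and has norm at most $G_{\mathcal D}$.

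For a penalty parameter $m>0$, the min–max problem of [1] is

$$\min_{x,B}\max_\Lambda\ f(x)+\tfrac m2\|\mathcal D(x)-B\|^2+\langle B,\Lambda\rangle-h^*(\Lambda).$$

Its KKT residual $r_{\mathcal K}$ is the distance from $0$ to the set

$$\mathcal K(x,B,\Lambda)=\Bigl(\nabla f(x)+m\nabla\mathcal D(x)^\top(\mathcal D(x)-B),\ \ m(B-\mathcal D(x))+\Lambda,\ \ B-\partial h^*(\Lambda)\Bigr).$$

A *KKT point* is a triple with $r_{\mathcal K}=0$. For the $\ell_1$ W-regularizer, (1.1) holds for every positive $L\ge L_0:=L_f+\lambda\sqrt N L_{\nabla\mathcal D}$.

### 2.4 The Computational Problem

Let $\operatorname{hub}_s$ be the Huber function: it vanishes at $0$, and its derivative is the projection onto $[-s,s]$.

**Definition 2.2 (Linear instance).** A *linear instance of curvature $L\ge0$* is an instance of (P0) with the $\ell_1$ W-regularizer, rational data, and

$$\mathcal D(x)=Ax+b,\qquad f(x)=\langle c,x\rangle+\frac\mu2\|x\|^2-L\sum_{i\in Y}\operatorname{hub}_s(x_i).$$

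Here $Y$ is a set of coordinates, $\mu>0$, and $\mu\le L$ if $L>0$.

If $L>0$, then $f$ is $L$-smooth and we may take $L_0=L$. If $L=0$, then $f$ is a linear term plus weight decay.

**Definition 2.3.** Fix rationals $E,\delta>0$ and $L,\varepsilon\ge0$. The input of $\mathrm{NS}(E,L,\delta,\varepsilon)$ is a linear instance of curvature $L$, a rational $m>0$, and a rational KKT point $(x^0,B^0,\Lambda^0)$ with $h(\mathcal D(x^0))\le E$. The output is any $(\delta,\varepsilon)$-near-stationary point.

## 3. Optimality Guarantees for KKT Points

The following theorem applies to every W-type regularizer. Its proof is in Appendix A.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $h$ be continuous and nonnegative. Suppose that $(x,B,\Lambda)$ has $r_{\mathcal K}<\infty$ and that $f+\langle\Lambda,\mathcal D\rangle+\frac L2\|\cdot\|^2$ is convex, where $L\ge0$. Put*

$$E'=h(\mathcal D(x))+\frac{1+m^2}{4m}\,r_{\mathcal K}^2.$$

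*Then, for every $\delta>0$, the point $x$ is $(\delta,\varepsilon)$-near-stationary with*

$$\varepsilon=\sqrt{1+G_{\mathcal D}^2}\;r_{\mathcal K}+\omega(\delta;E',L).$$

One can always take $L=L_f+\|\Lambda\|L_{\nabla\mathcal D}$. If $f$ is convex and $\mathcal D$ is affine, one can take $L=0$. The choice $\delta=\sqrt{2E'/L}$ halves the structural error of [1] with no change to the algorithms.

**Remark 3.1.** The squared and log-cosh penalties have the form $\psi(|t|-1)=\min_{s=\pm1}\psi(t-s)$, with $\psi'$ Lipschitz. Suppose that Assumption 2.1 holds, $\mathcal D$ is bounded, and $J_0$ is bounded below. Then $J_0$ is a minimum of functions $J_s$, indexed by sign vectors, with a common smoothness constant $\bar L$.

The standard descent argument now applies. Take $g=\nabla J_s(x)$ with $s=\operatorname{sgn}\mathcal D(x)$, draw $e$ uniformly from the ball of radius $\varepsilon/2$, and move to $x-(g+e)/\bar L$. This lowers $J_0$ by at least $(\|g\|^2-\varepsilon^2/4)/(2\bar L)$. After the first step, $J_0$ is almost surely differentiable at each iterate, and then $g=\nabla J_0(x)$. Hence $O(\varepsilon^{-2})$ steps reach an $\varepsilon$-stationary point, with no structural error.

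## 4. The Hard Instances

Fix rationals $E,\delta>0$, $L\ge0$ and $0\le\varepsilon<\omega(\delta;E,L)$. By continuity, there are rationals $R>\delta$ and $\varepsilon_1>\varepsilon$ with $\varepsilon_1<\omega(R;E,L)$. Then (1.2) gives

$$E_1:=\int_0^R(\varepsilon_1-Lr)_+\,dr=\max_{0\le r\le R}\Bigl(\varepsilon_1r-\frac{Lr^2}2\Bigr)<E.$$

Define the positive constants

$$\eta=\frac{\varepsilon_1-\varepsilon}4,\qquad\zeta=\frac{E-E_1}3,\qquad\gamma=\frac{1-\delta/R}2.$$

Let $\Phi_0$ be a 3-CNF formula with $n_0$ variables. Below, "polynomial" refers to the size of $\Phi_0$.

### 4.1 Encoding the Formula

Let $q$ be the least power of $4$ exceeding $4n_0/\gamma^4$. For $v\in\{0,1\}^{n_0}$, let $\chi(v)\in\{0,1\}^{\mathbb F_q^2}$ be the indicator vector of the graph of the polynomial $\sum_iv_iX^{i-1}$. Thus $\|\chi(v)\|=\sqrt q$, an integer.

Apply Tseitin's transformation [17] to a circuit that checks $\Phi_0$ and computes $\chi$. This gives a CNF formula $\Phi$ of polynomial size with $n$ variables, of which $q^2$ are *designated*. It is satisfiable exactly when $\Phi_0$ is. In every satisfying assignment, the designated variables equal $\chi(v)$ for some $v$ satisfying $\Phi_0$. We regard clauses as nonempty sets of literals.

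For $u=(t,z)\in\mathbb R\times\mathbb R^n$, put $u[l]=z_j$ if the literal $l$ is the $j$th variable, and $u[l]=t-z_j$ if it is its negation. Thus $\sum_lu[l]=nt$. Define the cone

$$\mathcal C=\Bigl\{u:\ u[l]\ge0\text{ for all literals }l,\quad\sum_{l\in C}u[l]\ge\frac t4\text{ for all clauses }C\text{ of }\Phi\Bigr\}.$$

We identify an assignment $a\in\{0,1\}^n$ with its set of true literals and write $e_a=(1,a)$. If $a$ satisfies $\Phi$, then $e_a\in\mathcal C$.

### 4.2 The Chain

For a positive integer $K$, set

$$\tau=\frac RK,\qquad\beta=4(n+1)(2\varepsilon_1+LR)\tau,\qquad\theta=\frac{\eta\tau}{\varepsilon_1(n+1)},\qquad\nu_k=\tau\bigl(\varepsilon_1-L\tau(k-1)\bigr)_+.$$

Take the least $K$ with $5n\beta+\varepsilon_1\tau\le\zeta$. Comparing the sum with the integral that defines $E_1$ gives

$$\sum_{k=1}^K\nu_k\le E_1+\varepsilon_1\tau.\tag{4.1}$$

The variables are $U=(u_1,\dots,u_K)$ with $u_k=(t_k,z_k)$, and we set $u_{K+1}=0$. They will be confined to the cone

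$$\mathcal P=\{U:\ u_k-u_{k+1}\in\mathcal C\text{ for }1\le k\le K\}.$$

On $\mathcal P$, every $u_k$ lies in $\mathcal C$, and both $t_k$ and $u_k[l]$ are nonincreasing in $k$.

The *chain penalty* is $G=\sum_{k=1}^{K+1}G_k$, where

$$\begin{aligned}
G_1&=\sum_{j=1}^nw(2z_{1j}-t_1)+2n\bigl[w(t_1)+w(2t_1)+w(2t_1-1)\bigr],\\
G_k&=\sum_lw\bigl(u_{k-1}[l]+u_k[l]-1\bigr)+2n\,w(t_{k-1}+t_k-1)\qquad(2\le k\le K+1).
\end{aligned}$$

By (2.1), the bracket in $G_1$ equals $2-t_1$ on $[0,1]$ and $5t_1-4$ on $[1,\infty)$. In particular, $G(0)=5n$. The *drive* is

$$V=\sum_{k=1}^K\nu_k\,w(t_k).$$

For a satisfying assignment $a$, the intended descent path consists of the points

$$U(a,k,t)=(e_a,\dots,e_a,\,te_a,\,0,\dots,0),\qquad0\le t\le1,\tag{4.2}$$

with $te_a$ in position $k$. Along this path $G$ stays equal to $5n$, while $V$ falls to zero.

We next choose coordinates in which the path is nearly straight. Let $\pi u_k$ be the designated coordinates of $u_k$, and let $\tilde U$ be $U$ with $\pi u_K$ deleted. Put

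$$x=TU:=(y(U),\ \theta\tilde U),\qquad y(U)=\frac\tau{\sqrt q}\sum_{k=1}^K\pi u_k.$$

The matrix $T$ is invertible and has nonnegative entries. We use it to regard functions of $U$ as functions of $x$. Since $q\ge4$ and $\theta\le\tau/2$,

$$\|y(\Delta)\|\le\frac\tau{\sqrt q}\|\Delta\|_1,\qquad\|T\Delta\|\le\|y(\Delta)\|+\theta\|\Delta\|_1\le\tau\|\Delta\|_1.\tag{4.3}$$

In particular, $\|TU\|\le R(n+1)$ on the set $\mathcal Q:=\{U\in\mathcal P:t_1\le1\}$.

### 4.3 The Hashing Instance

Let $H(y)=\sum_i\operatorname{hub}_{R/\sqrt q}(y_i)$, so that $\|\nabla H\|\le R\sqrt q$. Let $C_0$ be a polynomially bounded integer Lipschitz constant, with respect to $x$, for both $\beta G+V$ and $\beta G+V-LH$. One is obtained by adding $LR\sqrt q$ to the weighted $\ell_1$ norms of all coefficient vectors in $\beta G+V$ and rounding up.

Write the inequalities that define $\mathcal P$ as $g_i\ge0$ for $i=1,\dots,I$, where $g_i$ is the left side minus the right side. Put

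$$\Gamma=4KR(n+1)(C_0+\varepsilon_1).$$

The point $U^\circ$ with $u_k=\frac{K+1-k}{2K}(1,\frac12,\dots,\frac12)$ lies in $\mathcal Q$ and satisfies

$$\frac1{8K}\le g_i(U^\circ)\le n\qquad(1\le i\le I).\tag{4.4}$$

Let $W$ be the total weight of the terms $w(\cdot)$ in $\beta G+V$. Choose $1/\mu$, $1/\sigma$ and $1/\lambda$, in this order, as the least positive integers such that:

1. $\mu R(n+1)\le\eta$, and $\mu\le L$ if $L>0$;
2. $\sigma(\mu+L)R(n+1)\le\eta$ and $\sigma\bigl(C_0R(n+1)+2\Gamma In\bigr)\le\zeta$;
3. $\beta/\lambda$ and all $\nu_k/\lambda$ are integers, $\lambda I\le\zeta$, and $\lambda(W+2\zeta)\le\Gamma\sigma/(8K)$.

The map $\mathcal D$ has two kinds of outputs.

- **Chain outputs.** A term $w(r(x))$ of weight $\kappa$ in $\beta G+V$ contributes $\kappa/\lambda$ copies of the affine function $r(x)$.
- **Constraint outputs.** Each $g_i$ contributes $1+\xi_i$ and $2+\xi_i$, where $\xi_i=\Gamma g_i/\lambda$.

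Finally, let $x^0=\sigma TU^\circ$. Let $c_0$ be minus the gradient of $\frac\mu2\|x\|^2-LH(y)$ at $x^0$, so that $\|c_0\|\le(\mu+L)\|x^0\|\le\eta$. Define

$$f(x)=\frac\mu2\|x\|^2-LH(y)+\langle c_0,x\rangle-2\Gamma\sum_{i=1}^Ig_i.$$

By (2.1), $w(1+\xi)+w(2+\xi)-2\xi-1=2(-\xi)_++2(-\xi-3)_+$. Therefore

$$J_0=\frac\mu2\|x\|^2+\langle c_0,x\rangle+\beta G+V-LH+\Pi+\lambda I,\tag{4.5}$$

where $\Pi=2\lambda\sum_i[(-\xi_i)_++(-\xi_i-3)_+]$. The function $\Pi$ is convex, vanishes on $\mathcal P$, and is at least $2\Gamma\sum_i(-g_i)_+$.

**Lemma 4.1 (A KKT point with small penalty).** *The construction gives, in polynomial time, a linear instance of curvature $L$ with polynomially bounded numerators and denominators. It satisfies $h(\mathcal D(x^0))\le E$. For every $m\ge1/N$, the point $x^0$ extends to an explicit KKT point.*

Appendix B.1 contains the proof.

## 5. Complexity Analysis

Two lemmas connect near-stationarity to satisfiability. They are proved in Appendices B.2 and B.3.

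**Lemma 5.1 (Location of stationary points).** *If $\Phi_0$ is satisfiable, then every $\varepsilon$-stationary point of (4.5) has $y=R\chi(v)/\sqrt q$ for some $v$ satisfying $\Phi_0$.*

**Lemma 5.2 (Decoding).** *Given a rational vector $y$, one can compute in polynomial time a list containing every $v\in\{0,1\}^{n_0}$ with $\|y-R\chi(v)/\sqrt q\|\le\delta$.*

### 5.1 The Threshold

The remaining statements are proved in Appendix C.

**Theorem 5.1 (Sharp threshold).** *Fix rationals $E,\delta>0$ and $L,\varepsilon\ge0$.*

*(a) If $\varepsilon\ge\omega(\delta;E,L)$, then returning $x^0$ solves $\mathrm{NS}(E,L,\delta,\varepsilon)$.*

*(b) If $\varepsilon<\omega(\delta;E,L)$, then $\mathrm{NS}(E,L,\delta,\varepsilon)$ is strongly NP-hard. A randomized polynomial-time algorithm that solves it with any fixed positive probability would give NP = RP.*

When $L=0$, the penalty at a KKT point is determined by the instance and $m$, so no KKT point needs to be supplied.

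**Corollary 5.1 (Convex loss).** *For each rational $m>0$, a linear instance of curvature $0$ has a unique KKT point. Fix rationals $E,\delta>0$ and $\varepsilon\ge0$, and consider the inputs whose KKT point has penalty at most $E$. Finding a $(\delta,\varepsilon)$-near-stationary point takes polynomial time if $\delta\varepsilon\ge E$, and is strongly NP-hard if $\delta\varepsilon<E$.*

### 5.2 Consequences for the Guarantee of DualHash

The guarantee in [1, Corollary 5.1] is stated in expectation. The constant is sharp in that form too.

**Corollary 5.2.** *Fix rationals $E,L,\bar\delta>0$ and $0\le\bar\varepsilon<\sqrt{2LE}$. Suppose that a randomized polynomial-time algorithm, on every input as in Definition 2.3, returns a $(\delta',\varepsilon')$-near-stationary point, where $\delta'$ and $\varepsilon'$ are random with $\mathbb E\delta'\le\bar\delta$ and $\mathbb E\varepsilon'\le\bar\varepsilon$. Then NP = RP.*

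The model of [1] also requires bounded outputs and a loss that depends on $x$ only through them. These conditions do not help.

**Proposition 5.1.** *For $L>0$, Theorem 5.1(b) and Corollary 5.2 also hold for explicit instances with the following properties:*

- *$\mathcal D$ is bounded and satisfies Assumption 2.1;*
- *$f=\ell\circ\mathcal D+\frac\mu2\|\cdot\|^2$, with $\ell\circ\mathcal D$ bounded;*
- *$L_0\le L$.*

*All these bounds, and $1/\mu$, are polynomial in the size of the instance.*

**Remark 5.1 (Scope).** The lower bound is a worst-case statement about running time, measured against the penalty level $E$ of a KKT point. It uses the limiting subdifferential, as [1] does, and makes no claim about Clarke or Goldstein stationarity. The loss is designed for the reduction and is not the pairwise cross-entropy. Our instances have $\lambda N\ge4nK\beta=\Omega(n^2)$, so the mean quantization error per output at $x^0$ tends to zero. We do not determine the threshold when that mean is bounded away from zero.

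## 6. Conclusion

For the $\ell_1$ W-regularizer, the curve (1.2) separates the tolerances that every KKT point already meets from those that are strongly NP-hard to meet. The structural error in [1] is twice the optimal value. After this correction, and unless P = NP, no polynomial-time method has a better worst-case guarantee in terms of $E$ and $L$ than returning a KKT point of the convexified problem.

# Appendix

## A. Proof of Theorem 3.1

We first recall the smooth minorant from [1, Appendix A.4]. Put $s=f+\langle\Lambda,\mathcal D\rangle-h^*(\Lambda)$. The Fenchel–Young inequality gives $s\le J_0$.

Let $(a_1,a_2,a_3)$ be the least-norm element of $\mathcal K(x,B,\Lambda)$, with $a_3=B-B'$ and $B'\in\partial h^*(\Lambda)$. Then $\nabla s(x)=a_1+\nabla\mathcal D(x)^\top a_2$, so

$$g:=\|\nabla s(x)\|\le\sqrt{1+G_{\mathcal D}^2}\;r_{\mathcal K}.$$

Moreover, $\mathcal D(x)-B'=(\Lambda-a_2)/m+a_3$ and $h^{**}\ge0$. Hence

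$$\langle\Lambda,\mathcal D(x)\rangle-h^*(\Lambda)=h^{**}(B')+\frac{\|\Lambda\|^2}m+\Bigl\langle\Lambda,a_3-\frac{a_2}m\Bigr\rangle\ge-\frac{\|ma_3-a_2\|^2}{4m}\ge-\frac{1+m^2}{4m}r_{\mathcal K}^2.$$

Thus $J_0(x)-s(x)\le E'$. Since $s+\frac L2\|\cdot\|^2$ is convex,

$$J_0(x')\ge J_0(x)-E'-g\|x'-x\|-\frac L2\|x'-x\|^2\qquad\text{for all }x'.\tag{A.1}$$

Fix $\varepsilon'>g+\omega(\delta;E',L)$, and choose $r\in(0,\delta]$ with $\varepsilon'>g+E'/r+Lr/2$. Minimize $J_0+\varepsilon'\|\cdot-x\|$ over the closed ball of radius $r$ about $x$. By (A.1), its values on the boundary exceed its value at $x$. A minimizer $\hat x$ is therefore interior.

Fermat's rule and the sum rule [13, Theorem 10.1 and Exercise 10.10] give an element of $\partial J_0(\hat x)$ of norm at most $\varepsilon'$. Now let $\varepsilon'$ decrease to $g+\omega(\delta;E',L)$. The points and subgradients stay bounded, and the graph of $\partial J_0$ is closed because $J_0$ is continuous. A convergent subsequence proves the theorem. ∎

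## B. Proofs of the Properties of the Hard Instances

### B.1 Proof of Lemma 4.1

**Size.** The integers $q,n,K,I$ are polynomially bounded. The nonzero entries of $T^{-1}$ are $\pm1/\theta$ and $\sqrt q/\tau$. Hence $C_0,\Gamma,W,1/\mu,1/\sigma$ are polynomially bounded as well. The numbers $\beta,\nu_1,\dots,\nu_K$ have a common denominator of size $O(K^2)$. So $1/\lambda$ and $N=W/\lambda+2I$ are polynomially bounded.

Every datum is a polynomial of bounded degree, with polynomially bounded integer coefficients, in a bounded number of rational parameters. Each of these parameters has polynomially bounded numerator and denominator. This proves the first assertion.

**Penalty at $x^0$.** We have $\xi_i(x^0)\ge0$, so the two outputs belonging to $g_i$ contribute $\lambda(2\xi_i(x^0)+1)$. Using $G(0)=5n$, (4.1) and (4.4),

$$h(\mathcal D(x^0))\le\bigl(5n\beta+\varepsilon_1\tau+E_1\bigr)+C_0\sigma R(n+1)+2\Gamma\sigma In+\lambda I\le E_1+3\zeta=E.$$

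**KKT conditions.** Let $\Lambda^0$ equal $0$ on the chain outputs and $\lambda$ on the constraint outputs. Put $B^0=\mathcal D(x^0)-\Lambda^0/m$. The second block of $\mathcal K$ then vanishes. The first block is

$$\nabla f(x^0)+A^\top\Lambda^0=-2\Gamma\sum_i\nabla g_i+2\lambda\sum_i\nabla\xi_i=0.$$

At $x^0$ we have $U\in\mathcal P$ and $t_1\le\frac12$, so all chain outputs lie in $[-1,1]$. For the constraint outputs,

$$\xi_i(x^0)\ge\frac{\Gamma\sigma}{8K\lambda}\ge W+2\zeta\ge\lambda N\ge\frac\lambda m.$$

The corresponding entries of $B^0$ are therefore at least $1$. By Section 2.2, $B^0\in\partial h^*(\Lambda^0)$. ∎

### B.2 Proof of Lemma 5.1

Call $x$ *flat* if $J_0'(x;d)\ge-(\varepsilon+\eta)\|d\|$ for all $d$. A point with a regular subgradient of norm at most $\varepsilon+\eta$ is flat. Hence every $\varepsilon$-stationary point is a limit of flat points.

We show that every flat point equals $T(e_a,\dots,e_a)$ for some $a$ satisfying $\Phi$. These points form a finite set, and each has $y=R\chi(v)/\sqrt q$ with $v$ satisfying $\Phi_0$. So the lemma will follow.

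Let $x=TU$ be flat.

**Step 1: $U\in\mathcal P$.** Suppose not, and put $\Sigma=\sum_i(-g_i(U))_+$. By (4.4), $U+8K\Sigma\,U^\circ\in\mathcal P$. Let $x+d$ be the projection of $x$ onto the closed convex cone $T\mathcal P$. Then

$$0<\|d\|\le8KR(n+1)\Sigma,\qquad\langle x,d\rangle=-\|d\|^2.$$

By convexity of $\Pi$ and the choice of $\Gamma$,

$$\Pi'(x;d)\le-\Pi(x)\le-2\Gamma\Sigma\le-(C_0+\varepsilon_1)\|d\|.$$

Now (4.5) gives $J_0'(x;d)\le(\eta-\varepsilon_1)\|d\|=-(\varepsilon+3\eta)\|d\|$. This contradicts flatness.

**Two consequences of flatness.** Call $\Delta$ *feasible* if $U+s\Delta\in\mathcal P$ for all small $s>0$. The function $\Pi$ stays zero along such a direction.

Suppose also that $U\in\mathcal Q$, or that $\Delta\le0$ coordinatewise. In the first case $\mu\|x\|\le\eta$. In the second, $\langle x,T\Delta\rangle\le0$, because $U$ and $T$ are nonnegative. In both cases, flatness and (4.5) give

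$$\beta G'(U;\Delta)+V'(U;\Delta)-L\langle\nabla H(y),y(\Delta)\rangle\ge-(\varepsilon_1-\eta)\|T\Delta\|.\tag{B.1}$$

We have $|V'(U;\Delta)|\le\varepsilon_1\tau\|\Delta\|_1$. By (4.3), the Huber term is at most $LR\tau\|\Delta\|_1$ in absolute value, and the right side is at least $-\varepsilon_1\tau\|\Delta\|_1$. The choice of $\beta$ then yields

$$G'(U;\Delta)\ge-\frac{\|\Delta\|_1}{4(n+1)}.\tag{B.2}$$

**Step 2: $U\in\mathcal Q$.** Suppose that $t_1>1$, and let $k$ be the last index with $t_k>1$. The vector

$$p=\frac{u_k-u_{k+1}}{t_k-t_{k+1}}$$

lies in $\mathcal C$ and has first coordinate $1$. Set $\Delta_i=-p$ for $i\le k$ and $\Delta_i=0$ otherwise. This direction only shrinks the increment $u_k-u_{k+1}$, so it is feasible. Also $\Delta\le0$ and $\|\Delta\|_1\le k(n+1)\le2nk$.

Consider first the terms of $G$ with weight $2n$. The bracket in $G_1$ has derivative $-5$. Each such term in $G_2,\dots,G_k$ has argument above $1$ and derivative $-2$. The one in $G_{k+1}$ has derivative at most $1$. Together they contribute at most

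$$2n\bigl(-5-2(k-1)+1\bigr)\le-4nk.$$

Since $w$ is $1$-Lipschitz, the other terms contribute at most $n+2n(k-1)+n=2nk$. Thus $G'(U;\Delta)\le-2nk\le-\|\Delta\|_1$, contradicting (B.2).

**An affine majorant.** For an assignment $a$ and $u=(t,z)\in\mathcal C$, put

$$\operatorname{dev}_a(u)=\sum_{l\notin a}u[l]=\|u-te_a\|_1.$$

On $[-1,1]$ we have $w(r)=\min\{1-r,1+r\}$. In $G_i$ with $i\ge2$, use the bound $1-r$ for the literals in $a$ and for the term of weight $2n$, and the bound $1+r$ for the other literals. In $G_1$, bound the $j$th term of the sum by $1-r$ if $a_j=1$ and by $1+r$ otherwise. On $\mathcal Q$ this gives

$$\begin{aligned}
G_1&\le5n-3nt_1+2\operatorname{dev}_a(u_1),\\
G_i&\le6n-3n(t_{i-1}+t_i)+2\operatorname{dev}_a(u_{i-1})+2\operatorname{dev}_a(u_i).
\end{aligned}$$

Let $\mathcal Q_k=\{U\in\mathcal Q:u_i=0\text{ for }i>k\}$. On this set, $G_{k+1}=3nt_k$ and $G_i=0$ for $i>k+1$. Summing, we obtain on $\mathcal Q_k$

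$$G\le M_{a,k}:=5n+\sum_{i<k}\bigl[6n(1-t_i)+4\operatorname{dev}_a(u_i)\bigr]+2\operatorname{dev}_a(u_k).\tag{B.3}$$

The function $M_{a,k}$ is affine. Equality holds in (B.3) whenever

$$u_1[l]\ge\frac{t_1}2\quad\text{and}\quad u_{i-1}[l]+u_i[l]\ge1\qquad\text{for all }l\in a\text{ and }2\le i\le k.\tag{B.4}$$

For $k=1$, only the first condition is imposed. To check equality, note that the first condition makes the bounds in $G_1$ exact. The second gives $t_{i-1}+t_i\ge1$. Since $t_{i-1}+t_i\le2$, it also gives $u_{i-1}[l]+u_i[l]\le1$ for $l\notin a$. So the active branch of $w$ was chosen in every term.

**Step 3: the last nonzero stage identifies a satisfying assignment.** Suppose that $U\ne0$, and let $k$ be the last index with $u_k\ne0$. Then $t_k>0$ and $U\in\mathcal Q_k$. We claim that (B.4) holds for some $a$ satisfying $\Phi$.

Take $\Delta_k=-u_k$ and $\Delta_i=0$ for $i\ne k$. This direction is feasible: it shrinks the last increment and, if $k\ge2$, adds a positive multiple of $u_k\in\mathcal C$ to the preceding one. Since $\|\Delta\|_1\le(n+1)t_k$, (B.2) gives

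$$G'(U;\Delta)\ge-t_k/4.\tag{B.5}$$

*Case $k=1$.* Form $a$ by choosing, for each variable, a literal with $u_1[l]\ge t_1/2$. Then (B.4) holds, so (B.3) gives $G'(U;\Delta)\le-2\operatorname{dev}_a(u_1)$. By (B.5), $\operatorname{dev}_a(u_1)\le t_1/8$. A clause violated by $a$ would force $\operatorname{dev}_a(u_1)\ge t_1/4$. Hence $a$ satisfies $\Phi$.

*Case $k\ge2$.* Put $S=\{l:u_{k-1}[l]+u_k[l]>1\}$. Since $t_{k-1}+t_k\le2$, the set $S$ contains no complementary pair of literals.

Only $G_k$ and $G_{k+1}=3nt_k$ change along $\Delta$. For $l\notin S$, the corresponding argument in $G_k$ stays in $[-1,0]$, where $w(r)=1+r$. Bounding the other terms of $G_k$ by the Lipschitz property, we get

$$G'(U;\Delta)\le\sum_{l\in S}u_k[l]-\sum_{l\notin S}u_k[l]+2nt_k-3nt_k=-2\sum_{l\notin S}u_k[l].$$

By (B.5), $\sum_{l\notin S}u_k[l]\le t_k/8$. The values $u_k[l]$ sum to $t_k$ over each complementary pair, and to at least $t_k/4$ over each clause. So $S$ meets every pair and every clause. It is therefore a satisfying assignment $a$.

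For $l\in a$, monotonicity of $u_i[l]$ in $i$ gives $u_{i-1}[l]+u_i[l]>1$ for $2\le i\le k$. It also gives $u_1[l]>1/2\ge t_1/2$. This proves the claim.

**Step 4: $U$ lies on the path (4.2).** With $a$ and $k$ from Step 3, let $U'=U(a,k,t_k)\in\mathcal Q_k$ and $\Delta=U'-U$. The segment from $U$ to $U'$ lies in $\mathcal Q_k$. Since (B.3) is an equality at $U$ and $M_{a,k}(U')=5n$,

$$G'(U;\Delta)\le-\sum_{i<k}\bigl[6n(1-t_i)+4\operatorname{dev}_a(u_i)\bigr]-2\operatorname{dev}_a(u_k).$$

For $i<k$ we have $\|\Delta_i\|_1\le(n+1)(1-t_i)+\operatorname{dev}_a(u_i)$, and $\|\Delta_k\|_1=\operatorname{dev}_a(u_k)$. Hence $G'(U;\Delta)\le-\|\Delta\|_1$. By (B.2), $\Delta=0$.

**Step 5: $U$ is the end of the path.** Suppose not. Since $U(a,k,1)=U(a,k+1,0)$, we can write $U=U(a,k,t)$ with $a$ satisfying $\Phi$, $k\le K$ and $0\le t<1$. This includes the case $U=0$: because $\Phi$ is satisfiable, we may take any satisfying $a$, with $k=1$ and $t=0$.

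Take the feasible direction with $\Delta_k=e_a$ and all other blocks zero. Every point $U(a,k,t')$ with $0\le t'\le1$ satisfies (B.4), so $G=5n$ at all of them. Thus

$$G'(U;\Delta)=0,\qquad V'(U;\Delta)=-\nu_k.$$

Write $\chi=\pi e_a$, so that $\|\chi\|=\sqrt q$. Then $y(\Delta)=\tau\chi/\sqrt q$ and $y=(k-1+t)\tau\chi/\sqrt q$. The entries of $y$ lie in $[0,R/\sqrt q]$, so $\nabla H(y)=y$. The left side of (B.1) is therefore

$$-\nu_k-L(k-1+t)\tau^2\le-\varepsilon_1\tau.$$

On the other hand, $\|T\Delta\|\le\tau+\theta(n+1)=\tau(1+\eta/\varepsilon_1)$. So the right side of (B.1) is at least

$$-\tau\Bigl(\varepsilon_1-\frac{\eta^2}{\varepsilon_1}\Bigr)>-\varepsilon_1\tau.$$

This contradiction shows that $U=(e_a,\dots,e_a)$. ∎

### B.3 Proof of Lemma 5.2

Put $\bar y=\sqrt q\,y/R$ and $Z=\{i\in\mathbb F_q^2:\bar y_i\ge\gamma\}$. Suppose that $v$ satisfies the distance bound, which reads

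$$\|\bar y-\chi(v)\|\le(1-2\gamma)\sqrt q.$$

Then $\|\bar y\|\le2\sqrt q$, so $|Z|\le4q/\gamma^2$. If $Z$ is larger than this, no such $v$ exists and we return the empty list.

Each point of the graph of $\sum_iv_iX^{i-1}$ outside $Z$ contributes at least $(1-\gamma)^2$ to $\|\bar y-\chi(v)\|^2$. The number of such points is at most

$$\frac{(1-2\gamma)^2}{(1-\gamma)^2}\,q\le(1-2\gamma)q.$$

So the graph has at least $\gamma q$ points in $Z$. Since $q>4n_0/\gamma^4$, we have $\gamma q>\sqrt{n_0|Z|}$. Proposition 2.1 with $t=\lceil\gamma q\rceil$ lists the polynomial, and its coefficients give $v$. ∎

## C. Proofs of the Complexity Results

### C.1 Proof of Theorem 5.1

For a linear instance of curvature $L$, the function $f+\langle\Lambda,\mathcal D\rangle+\frac L2\|\cdot\|^2$ is convex. Since $\omega$ is nondecreasing in $E$, part (a) follows from Theorem 3.1 with $r_{\mathcal K}=0$.

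For (b), build the instance of Section 4 from $\Phi_0$ and take $m=1$. By Lemma 4.1, it is a valid input whether or not $\Phi_0$ is satisfiable. Run the algorithm, apply Lemma 5.2 to the $y$-part of its output, and accept if the list contains an assignment satisfying $\Phi_0$.

An unsatisfiable formula is never accepted. Suppose that $\Phi_0$ is satisfiable and the output is $(\delta,\varepsilon)$-near-stationary. By Lemma 5.1, its $y$-part is within $\delta$ of $R\chi(v)/\sqrt q$ for some satisfying $v$, so we accept. A deterministic algorithm therefore gives P = NP. A randomized one, repeated a constant number of times, gives NP = RP. ∎

### C.2 Proof of Corollary 5.1

For $L=0$, KKT points correspond to minimizers of

$$f(x)+\frac m2\|Ax+b-B\|^2+\lambda\sum_j(|B_j|-1)_+,$$

with $\Lambda=m(Ax+b-B)$. This function is strongly convex in $(x,B)$, so the KKT point is unique. Minimizing it is a convex quadratic program, which can be solved exactly in polynomial time [11]. Since $\omega(\delta;E,0)=E/\delta$, both claims follow from Theorem 5.1. ∎

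### C.3 Proof of Corollary 5.2

Choose a rational $\varepsilon$ with $\bar\varepsilon<\varepsilon<\sqrt{2LE}$. Put $p=1-\bar\varepsilon/\varepsilon$ and $\delta=2\bar\delta/p$. By Markov's inequality, the output is $(\delta,\varepsilon)$-near-stationary with probability at least $p/2$. Since $\varepsilon<\sqrt{2LE}\le\omega(\delta;E,L)$, Theorem 5.1(b) applies. ∎

### C.4 Proof of Proposition 5.1

Choose a rational $L'\in(0,L)$ with $\varepsilon<\omega(\delta;E,L')$. Carry out Section 4 with $L'$ in place of $L$, adding the requirement $\mu\le(L-L')/2$. Write $f=f_1+\frac\mu2\|\cdot\|^2$.

The function $f_1$ is globally Lipschitz and $L'$-smooth. Let $C_1$ be a polynomial bound on the Frobenius norm of $A$ and on the Lipschitz constants of $f_1$ and $f_1+h\circ\mathcal D$. The forms $g_i$ determine $U$, so $A$ has a left inverse $A^+$.

For an integer $\rho>0$, let $\operatorname{sat}$ act coordinatewise as the odd function with derivative $\min\{1,(2-|t|/\rho)_+\}$. It is the identity on $[-\rho,\rho]$, is bounded by $3\rho/2$, and has a $1/\rho$-Lipschitz derivative. Define

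$$\tilde{\mathcal D}=\mathcal D\circ\operatorname{sat},\qquad\ell(z)=f_1\bigl(A^+(z-b)\bigr),\qquad\tilde f=\ell\circ\tilde{\mathcal D}+\frac\mu2\|\cdot\|^2.$$

Both $\tilde{\mathcal D}$ and $\ell\circ\tilde{\mathcal D}=f_1\circ\operatorname{sat}$ are bounded. The chain rule gives

$$G_{\tilde{\mathcal D}}\le C_1,\qquad L_{\nabla\tilde{\mathcal D}}\le\frac{C_1}\rho,\qquad L_{\tilde f}\le\mu+L'+\frac{C_1}\rho.$$

A polynomially large $\rho$ therefore ensures both $L_0\le L$ and $\rho>\|x^0\|+(C_1+\varepsilon)/\mu$.

The new objective is $\frac\mu2\|x\|^2$ plus a $C_1$-Lipschitz function. Its $\varepsilon$-stationary points thus satisfy $\|x\|\le(C_1+\varepsilon)/\mu<\rho$. On the open ball of radius $\rho$, the old and new data coincide. So the KKT point of Lemma 4.1 and its penalty are unchanged, and every $\varepsilon$-stationary point of the new objective is $\varepsilon$-stationary for the old one. The reductions in C.1 and C.3 now apply without change. ∎
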